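# The Four-Thirds Law for KDE Points

Claude

*Autonomous unpublished manuscript*

### With Applications to Variational Inference and the Amplitude-Constrained Gaussian Channel

**Abstract.** KDE points are the rest positions of a particle flow driven by a kernel density estimate. For a Gaussian kernel of bandwidth $h$ and the uniform target on $[-1,1]$, we show that the ground state of the flow, in the limit of many particles, occupies $(c_1+o(1))h^{-4/3}$ sites as $h\to0$. The constant is explicit, and the sites have limiting density $\frac23(1-|x|)^{1/3}$. The same law, with a different constant, holds for the Kullback–Leibler objective that the flow approximately minimizes. This determines the number of mass points of the capacity-achieving input of the Gaussian channel with amplitude constraint $A$: it is asymptotic to $\frac{3}{4\pi}(\frac{3\pi}{2})^{1/3}A^{4/3}$. The exponent had been conjectured, and the best bounds known to us were of order $A\sqrt{\log A}$ and $A^2$.

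**Keywords.** KDE points • variational inference • channel capacity • Gaussian quadrature • comparison principle

**2010 Mathematics Subject Classification.** 65D32 • 62G05 • 94A40

## 1 Introduction

Klebanov (2024) studies the particle flow
$$\dot X_i=\nabla\log\frac{\rho_{\rm tar}}{\hat\rho}(X_i),\qquad \hat\rho=\frac1J\sum_{k=1}^J\kappa^h(\cdot-X_k),\tag{1.1}$$
and calls its pairwise distinct rest positions *KDE points*. At these points the score of the kernel density estimate $\hat\rho$ interpolates the score of the target. Their distribution is described there by a "deconvolved" density $\check\rho^h$ with $\check\rho^h*\kappa^h\approx\rho_{\rm tar}$. Many targets have no exact deconvolution. It is then unclear what $\check\rho^h$ is, and how many particles a kernel of bandwidth $h$ keeps apart.

We answer these questions for the ground state in the basic example. The kernel is Gaussian, the target is constant, and the particles are confined to $[-1,1]$. Consider the following functionals of a probability measure $\rho$ on this interval:
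$$F_1(\rho)=\frac12\int(\kappa^h*\rho)\,\mathrm d\rho,\qquad F_2(\rho)=\int_{\mathbb R}(\kappa^h*\rho)\log(\kappa^h*\rho)\,\mathrm dx .\tag{1.2}$$
Evaluated at the empirical measure, $F_1$ satisfies $\partial F_1/\partial X_i=\hat\rho'(X_i)/J$. Thus (1.1) is a preconditioned gradient descent for $F_1$. The functional $F_2$ is the variational objective $\mathrm{D_{KL}}(\hat\rho\,\|\,\rho_{\rm tar})$ of Klebanov (2024, Section 5.1), up to a constant, with the constant target extended to the whole line.

The minimizers of $F_1$ and $F_2$ are discrete. One might expect a bounded number of atoms per bandwidth, evenly spaced. Our main result is that neither is true:

**(A)** The minimizer of $F_\tau$ has $(c_\tau+o(1))\,h^{-4/3}$ atoms, where $c_1\approx0.635$ and $c_2\approx0.400$.

**(B)** Counted without their weights, the atoms have limiting density $\frac23(1-|x|)^{1/3}$.

Minimizing $F_2$ is also the capacity problem for the amplitude-constrained Gaussian channel. Hence (A) answers a question about the size of the optimal input that goes back to Smith (1971).

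The proof starts from the interpolation property of KDE points: the kernel centers are their own interpolation nodes. We separate these two roles and show that the centers depend monotonically on the nodes. The minimizer can then be trapped between explicit barriers.

Section 2 discusses earlier work, Section 3 fixes notation, and Section 4 states the theorem. Section 5 proves the comparison principle, and Section 6 deduces the theorem. Applications follow in Section 7 and open problems in Section 8. The barriers are constructed in Appendix A.

## 2 Related Work

Smith (1971) proved that the capacity-achieving input under the constraint $|X|\le A$ has finitely many mass points. Dytso et al. (2020) used total positivity and complex analysis to bound their number between multiples of $A$ and $A^2$. Wang et al. (2025) raised the lower bound to order $A\sqrt{\log A}$. We know of no better rigorous bounds.

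The exponent $4/3$ was found numerically by Mattingly et al. (2018). Abbott and Machta (2019) derived it by a formal calculation with Dirac combs of slowly varying spacing. Our barriers are combs of this kind. The new ingredient is a comparison principle that relates such combs to the true minimizer, with no assumption on how its atoms are arranged.

Zero counting also underlies the bounds of Polyanskiy and Wu (2020) for nonparametric maximum likelihood, and the analysis of weighted kernel quantization by Logarajah et al. (2026). The minimizer of $F_1$ governs high minima of a smooth Gaussian process (Chakrabarty and Samorodnitsky, 2018).

For $F_1$, the measures in Proposition 5.1 are classical generalized Gaussian quadrature rules, and our interlacing arguments follow that theory (Karlin and Studden, 1966). We give direct proofs that also cover the nonlinear case $F_2$. The step from monotonicity and translation invariance to a Lipschitz bound is due to Crandall and Tartar (1980).

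## 3 Preliminaries and Notation

Fix $\tau\in\{1,2\}$. After rescaling by $1/h$, the bandwidth is $1$ and the interval is $[-A,A]$, with $A=1/h$. We use these coordinates from now on. Let $\kappa_t$ be the centered Gaussian density of variance $t$, and let $\kappa=\kappa_1$. Zeros are real and counted with multiplicity, and "symmetric" refers to $x\mapsto-x$.

The *potential* of a nonzero, finite, positive measure $\nu$ with compact support is
$$U_\nu=\kappa*\nu-1\quad(\tau=1),\qquad U_\nu=\kappa*\log(\kappa*\nu)\quad(\tau=2).\tag{3.1}$$
It is entire, since $|\log(\kappa*\nu)|$ grows at most quadratically. It increases with $\nu$, and multiplying $\nu$ by a positive constant changes it by an increasing affine map. For measures on a fixed compact set, weak convergence to a nonzero limit implies locally uniform convergence of the potentials on $\mathbb C$.

Since $\log s\le s-1$ and $5>\sqrt{2\pi e}$,
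$$U_\nu\le\kappa_\tau*\nu-1,\qquad U_{5\delta_0}(0)>0.\tag{3.2}$$
In particular, $U_\nu$ is negative far from the support of $\nu$.

For a finitely supported signed measure $\sigma$, let $S(\sigma)$ be the number of sign changes in the ordered sequence of its nonzero weights.

**Lemma 3.1.** *Let $\nu\ne\nu'$ be nonzero, positive and finitely supported.*

*(a) If $\nu$ has $n$ atoms, then $U_\nu$ has at most $2n$ zeros.*

*(b) The function $U_{\nu'}-U_\nu$ has at most $S(\nu'-\nu)$ zeros. Near $+\infty$ it has the sign of the rightmost weight of $\nu'-\nu$.*

**Proof.** Let $\sigma$ be a signed measure of at most polynomial growth, and put
$$g(x)=\frac{(\kappa*\sigma)(x)}{\kappa(x)}=\int e^{xy-y^2/2}\,\mathrm d\sigma(y).$$
Suppose that $p$ is a real-rooted polynomial such that $p\sigma$ is nonzero and of one sign. Then $p(\mathrm d/\mathrm dx)g$ has no zeros. By Rolle's theorem, each factor $\mathrm d/\mathrm dx-b$ removes at most one zero, so $g$ has at most $\deg p$ zeros. Moreover, if $\sigma$ is nonzero and of one sign on a half-line $(b,\infty)$, then $g$ has that sign near $+\infty$.

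Apply this to $\sigma=\nu-\mathrm dy$, with a double root at each atom, and to $\sigma=\nu'-\nu$, with a root at each sign change. This settles $\tau=1$. For $\tau=2$, apply it again to the densities $\log(\kappa*\nu)$ and $\log(\kappa*\nu')-\log(\kappa*\nu)$, which have the same signs as the two functions just treated. ∎

**Lemma 3.2.** *The functional $F_\tau$ has a unique minimizer $\check\rho$. It is symmetric and has finitely many atoms*
$$A=x_1>x_2>\dots>x_K=-A,\qquad K>2A/5 .$$
*A positive multiple $\mu$ of $\check\rho$ satisfies*
$$U_\mu\ge0\ \text{ on }[-A,A],\qquad U_\mu(x_j)=0\ \text{ for all }j.\tag{3.3}$$

**Proof.** Both functionals are weakly continuous. They are strictly convex because $\kappa$ has a positive Fourier transform and $s\log s$ is strictly convex. This gives existence, uniqueness and symmetry.

For probability measures $\rho,\rho'$ on $[-A,A]$,
$$0\le F_\tau(\rho')-F_\tau(\rho)-\int U_\rho\,\mathrm d(\rho'-\rho)\le C_A\|\rho'-\rho\|_{\rm TV}^2 .\tag{3.4}$$
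For $\tau=1$ this is immediate. For $\tau=2$, put $q=\kappa*\rho$ and $q'=\kappa*\rho'$. The middle term is $\mathrm{D_{KL}}(q'\|q)\le\int(q'-q)^2/q$, and the ratio of $\sup_{|y|\le A}\kappa(x-y)^2$ to $\inf_{|y|\le A}\kappa(x-y)$ is integrable in $x$.

By (3.4), $\rho$ is a minimizer exactly when it is concentrated where $U_\rho$ attains its minimum over $[-A,A]$. Multiplying $\check\rho$ by a constant makes this minimum zero. The support is finite because $U_\mu$ is analytic and not identically zero.

If $\pm A$ were not atoms, $U_\mu$ would have $K$ multiple zeros in $(-A,A)$ and another zero in $[A,\infty)$, contrary to Lemma 3.1. Finally, (3.2) and (3.3) show that every weight of $\mu$ is less than $5$ and that $\kappa_\tau*\mu\ge1$ on $[-A,A]$. Integrating gives $2A<5K$. ∎

## 4 The Four-Thirds Law

**Theorem 4.1.** *Let $\tau\in\{1,2\}$, and let $x_1>\dots>x_K$ be the atoms of the minimizer of $F_\tau$ on $[-A,A]$. As $A\to\infty$,*
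$$K=(c_\tau+o(1))\,A^{4/3},\qquad c_\tau=\frac{3}{4\pi}\Big(\frac{6\pi}{\tau^2}\Big)^{1/3}.\tag{4.1}$$
*Moreover, uniformly in $1\le j\le K/2$,*
$$\frac{x_j}{A}=1-\Big(\frac{2j}{K}\Big)^{3/4}+o(1).\tag{4.2}$$
*In particular, $K^{-1}\sum_j\delta_{x_j/A}$ converges weakly to the density $\frac23(1-|x|)^{1/3}$ on $[-1,1]$.*

We prove the theorem in Section 6.

**Remark 4.2.** The mechanism is as follows. The potential of an evenly spaced comb has its maxima at the atoms, whereas (3.3) requires minima there. If the local spacing $2\pi/Y(x)$ varies slowly, the oscillation of the potential is displaced towards the denser side by the phase $\tau^2|(Y^3)'|/6$. The atoms fall on minima when this phase equals $\pi$. This suggests $Y^3\approx6\pi\tau^{-2}(A-|x|)$, and integrating $Y/2\pi$ gives (4.1).

## 5 A Comparison Principle for Kernel Density Estimates

### 5.1 Centers as functions of the interpolation nodes

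Let $\mathcal Z_n=\{Z\in\mathbb R^{2n}:z_1>\dots>z_{2n}\}$. Suppose that $\nu$ has $n$ atoms and $U_\nu$ vanishes on $Z\in\mathcal Z_n$. By Lemma 3.1, these zeros are simple and there are no others. With $z_0=\infty$, it follows that
$$U_\nu\text{ has sign }(-1)^k\text{ on }(z_k,z_{k-1}).\tag{5.1}$$

**Proposition 5.1.** *For every $Z\in\mathcal Z_n$ there is exactly one positive measure $\nu_Z$ with $n$ atoms whose potential vanishes on $Z$. Its atoms $y_1(Z)>\dots>y_n(Z)$ satisfy*
$$|y_j(Z)-y_j(Z')|\le\|Z-Z'\|_\infty .\tag{5.2}$$

**Proof.** The difference of two measures with $n$ atoms has at most $2n-1$ sign changes. Uniqueness therefore follows from Lemma 3.1(b).

Parametrize the $n$-atom measures by their positions and weights. Those whose potential has $2n$ distinct zeros form an open subset of $\mathbb R^{2n}$, on which the zeros vary continuously, because they are simple. This set is nonempty: by (3.2), it contains $n$ widely separated atoms of weight $5$. By uniqueness and invariance of domain, it is mapped homeomorphically onto an open set $\mathcal O\subseteq\mathcal Z_n$.

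Let $Z,Z'\in\mathcal O$ differ only in that $z_k'>z_k$. The function $\Delta=U_{\nu_{Z'}}-U_{\nu_Z}$ vanishes at the $2n-1$ common nodes. By Lemma 3.1(b), these zeros are simple, there are no others, and the atoms of the two measures alternate. By (5.1), $\Delta(z_k')$ has sign $(-1)^{k-1}$. Exactly $k-1$ zeros lie to the right of $z_k'$, so $\Delta>0$ near $+\infty$. The rightmost atom therefore belongs to $\nu_{Z'}$, and $y_j(Z')>y_j(Z)$ for all $j$.

Thus $y_j$ is increasing in each coordinate. Translating all nodes by $t$ translates all atoms by $t$. Together these facts give (5.2) locally, and hence along every segment in $\mathcal O$.

Suppose that a segment in $\mathcal Z_n$ starts in $\mathcal O$ and first leaves it at $Z^*$. As $Z\to Z^*$ along the segment, the atoms stay bounded by (5.2). The equation $U_{\nu_Z}(z_1)=0$ then keeps the total mass between two positive constants. A subsequence converges to a nonzero measure with at most $n$ atoms whose potential vanishes on $Z^*$. By Lemma 3.1(a) it has exactly $n$ atoms, so $Z^*\in\mathcal O$, a contradiction. Since $\mathcal Z_n$ is convex, $\mathcal O=\mathcal Z_n$. ∎

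By (5.2), each $y_j$ extends continuously to the closure $\overline{\mathcal Z}_n$. By uniqueness, $\nu_Z$ is symmetric whenever $Z$ is.

### 5.2 Symmetric configurations

We use the following counting fact.

**(C)** *Let $u_1>\dots>u_n$ and $v_1>\dots>v_n$ be symmetric, where $v_1=\infty$ is allowed. If every interval $(v_{j+1},v_j)$ contains some $u_i$, then $u_j\le v_j$ for $j\le(n+1)/2$.*

Indeed, suppose that $u_j>v_j$ for some $j\le n/2$. Then at least $2j$ of the $u_i$ lie outside $[-v_j,v_j]$. This leaves at most $n-2j$ points for the $n+1-2j$ intervals inside, which is impossible. For odd $n$, both middle points are $0$.

**Lemma 5.2.** *Let $\nu,\nu'$ be symmetric positive measures with atoms $y_1>\dots>y_n$ and $y_1'>\dots>y_n'$. Suppose that $\Delta=U_{\nu'}-U_\nu$ vanishes at $n-1$ distinct positive points. Suppose also that $(-1)^m\Delta(\xi)>0$ for some $\xi>0$, where $m$ is the number of these points that exceed $\xi$. Then $y_j\le y_j'$ for $j\le(n+1)/2$.*

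**Proof.** The even function $\Delta$ has an even number of zeros, and this number is at most $2n-1$. So the given points and their reflections are all its zeros, and they are simple. Hence $\Delta>0$ near $+\infty$.

By Lemma 3.1(b), $\nu'-\nu$ has at least $2n-2$ sign changes and a positive rightmost weight. It therefore has $n$ positive weights separated by negative ones. Every gap of $\nu'$ thus contains an atom of $\nu$, and (C) applies. ∎

**Proposition 5.3 (comparison principle).**

*(a) If $Z,Z'\in\overline{\mathcal Z}_n$ are symmetric and $j\le(n+1)/2$, then*
$$y_j(Z)-y_j(Z')\le\max_{k\le n}\,(z_k-z_k')_+ .$$

*(b) If $Z\in\mathcal Z_n$ is symmetric, $n\ge3$, and $Z^-=(z_3,\dots,z_{2n-2})$, then*
$$y_{j-1}(Z^-)\ge y_j(Z)\qquad\text{for }2\le j\le(n+1)/2 .$$

**Proof.** (a) By continuity, we may assume that $Z,Z'\in\mathcal Z_n$. Move one pair $\pm z_k$ outwards, preserving the order of the nodes. By (5.1), Lemma 5.2 applies with $\xi$ the new value of $z_k$ and $m=k-1$. So no nonnegative atom moves inwards.

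Let $M$ be the maximum in the claim, and let $Z''$ be symmetric with $z_k''=z_k'+M$ for $k\le n$. Moving $z_1,\dots,z_n$ in this order transforms $Z$ into $Z''$ by outward moves. With (5.2), we obtain $y_j(Z)\le y_j(Z'')\le y_j(Z')+M$.

(b) The measure $\nu_Z-\nu_{Z^-}$ has at least $2n-4$ sign changes and at most $n-2$ negative weights. Hence each of the $n-1$ open intervals into which the atoms of $\nu_{Z^-}$ cut $\mathbb R$ contains an atom of $\nu_Z$. Apply (C), with the $v_j$ being the atoms of $\nu_{Z^-}$ together with $\pm\infty$. ∎

### 5.3 The minimizer as a sub- and supersolution

The minimizer has $K$ atoms, but (3.3) supplies only $2K-2$ zeros. We therefore compare it with two measures, one with an atom fewer and one with two more nodes. Define
$$Z^\circ=(x_1,x_2,x_2,\dots,x_{K-1},x_{K-1},x_K)\in\overline{\mathcal Z}_{K-1},$$
and let $Z^+\in\overline{\mathcal Z}_K$ be obtained by inserting two entries $0$ in the middle. With $j(k)=\lfloor k/2\rfloor+1$, we have
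$$z_k^\circ=z_k^+=x_{j(k)}\ge0\quad(k\le K-1),\qquad z_K^+=0 .$$

**Proposition 5.4.** *For $j\le K/2$, we have $y_j(Z^\circ)\le x_j\le y_j(Z^+)$.*

**Proof.** Let $\mu_\varepsilon=(1-\varepsilon)\mu$. Its potential is negative at every $x_j$. In each gap $(x_{j+1},x_j)$, the function $U_\mu$ is positive except at finitely many points. For small $\varepsilon$, the smallest and largest zeros of $U_{\mu_\varepsilon}$ in the gap are therefore distinct, and they tend to its endpoints as $\varepsilon\to0$. These zeros form a symmetric vector $Z^\varepsilon\in\mathcal Z_{K-1}$ with $Z^\varepsilon\to Z^\circ$.

By Lemma 3.1(b), $\mu_\varepsilon-\nu_{Z^\varepsilon}$ has $2K-2$ sign changes. So the $K-1$ atoms of $\nu_{Z^\varepsilon}$ separate the $K$ atoms of $\mu_\varepsilon$, and $y_j(Z^\varepsilon)<x_j$. The first inequality follows as $\varepsilon\to0$.

Next, choose $\xi_\varepsilon\to0$ with
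$$0<\xi_\varepsilon<z^\varepsilon_{K-1},\qquad(-1)^KU_{\mu_\varepsilon}(\xi_\varepsilon)>0 .$$
If $K$ is odd, then $0$ is an atom and $\xi_\varepsilon=z^\varepsilon_{K-1}/2$ works. If $K$ is even, then $z^\varepsilon_{K-1}\to x_{K/2}>0$ and $U_\mu>0$ on a punctured neighborhood of $0$. In that case any $\xi_\varepsilon$ tending to $0$ slowly enough works.

Let $\nu'$ be the $K$-atom measure with nodes $Z^\varepsilon\cup\{\pm\xi_\varepsilon\}$. The function $U_{\nu'}-U_{\mu_\varepsilon}$ vanishes at $K-1$ points greater than $\xi_\varepsilon$ and has sign $(-1)^{K-1}$ at $\xi_\varepsilon$. By Lemma 5.2, $x_j$ is at most the $j$-th atom of $\nu'$. Letting $\varepsilon\to0$ gives the second inequality. ∎

## 6 Barriers and Proof of the Four-Thirds Law

For $\alpha>0$, put
$$\beta(\alpha)=\Big(\frac{4\pi}{3}\Big)^{3/4}\Big(\frac{6\alpha}{\tau^2}\Big)^{-1/4}.$$
The parameter $\alpha$ is the phase displacement of Remark 4.2.

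**Proposition 6.1.** *Fix $\alpha\in(0,2\pi)\setminus\{\pi\}$. For all large $n$ there is a symmetric $Z\in\mathcal Z_n$ such that, uniformly in $1\le k\le n$,*
$$z_k=\beta(\alpha)\,(n^{3/4}-k^{3/4})+o(n^{3/4}),\tag{6.1}$$
*and the following statements hold.*

*(i) If $\alpha<\pi$, then $y_{j(k)}(Z)<z_k$ for all $k\le n$.*

*(ii) If $\alpha>\pi$ and $\varepsilon>0$ is fixed, then for all large $n$ we have $y_{j(k)}(Z)>z_k$ whenever $\varepsilon n\le k\le(1-\varepsilon)n$.*

Appendix A contains the construction.

**Proof of Theorem 4.1.** By Lemma 3.2, $K\to\infty$ as $A\to\infty$.

*Upper bound on the positions.* Fix $\alpha<\pi$, and let $Z'\in\mathcal Z_K$ be given by Proposition 6.1. Suppose that $M=\max_{k\le K}(z_k^+-z_k')$ is positive and is attained at $k$. Then $z_k^+>0$, so $z_k^+=x_j$ with $j=j(k)\le K/2$. Propositions 5.4 and 6.1(i) give
$$y_j(Z^+)-y_j(Z')>x_j-z_k'=M,$$
which contradicts Proposition 5.3(a). Hence $M\le0$, and uniformly in $k\le K-1$,
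$$x_{j(k)}\le\beta(\alpha)(K^{3/4}-k^{3/4})+o(K^{3/4}).\tag{6.2}$$

*Lower bound on the positions.* Fix $\alpha\in(\pi,2\pi)$ and $\varepsilon\in(0,1/2)$. Put $n=K-1$ and $m=\lceil\varepsilon n\rceil$. Take $Z^*\in\mathcal Z_{n+2m}$ from Proposition 6.1 and delete its $2m$ outermost nodes on each side. This gives $Z'\in\mathcal Z_n$ with $z_k'=z^*_{k+2m}$. Apply Proposition 5.3(b) $m$ times, and then Proposition 6.1(ii) with $\varepsilon/3$ in place of $\varepsilon$. For large $K$,
$$y_{j(k)}(Z')\ge y_{j(k+2m)}(Z^*)>z_k'\qquad\text{for }k\le(1-\varepsilon)n .$$

Suppose that $M=\max_{k\le n}(z_k'-z_k^\circ)$ is positive and is attained at $k$. If $k\le(1-\varepsilon)n$, then Proposition 5.4 yields
$$y_{j(k)}(Z')-y_{j(k)}(Z^\circ)>z_k'-x_{j(k)}=M,$$
again contradicting Proposition 5.3(a). So $k>(1-\varepsilon)n$. Since $z_k^\circ\ge0$, formula (6.1) and the subadditivity of $t^{3/4}$ give
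$$M\le z_k'\le\beta(\alpha)(\varepsilon n)^{3/4}+o(n^{3/4}).$$
Whether or not $M$ is positive, we conclude that, uniformly in $k\le K-1$,
$$x_{j(k)}\ge z_k'-M\ge\beta(\alpha)\big(K^{3/4}-k^{3/4}-3(\varepsilon K)^{3/4}\big)-o(K^{3/4}).\tag{6.3}$$

*Conclusion.* Let $\varepsilon\to0$ and $\alpha\to\pi$ in (6.2) and (6.3). Uniformly in $k\le K-1$,
$$x_{j(k)}=\beta(\pi)(K^{3/4}-k^{3/4})+o(K^{3/4}).$$
For $k=1$ this reads $A=(\beta(\pi)+o(1))K^{3/4}$. That is (4.1), because $\beta(\pi)^{-4/3}=c_\tau$. Taking $k=2j-1$ gives (4.2). For $x\in[0,1]$, the fraction of atoms exceeding $Ax$ therefore tends to $\frac12(1-x)^{4/3}$, which identifies the limiting density. ∎

## 7 Applications

### 7.1 Finite ensembles and variational inference

Theorem 4.1 also describes the optimal configurations of many equally weighted particles.

**Proposition 7.1.** *Fix $A$. For each $J$, let $(X_1,\dots,X_J)\in[-A,A]^J$ minimize $F_\tau(\rho_J)$, where $\rho_J=J^{-1}\sum_i\delta_{X_i}$. Then $\rho_J\to\check\rho$ weakly. For all large $J$, the particles take between $K$ and $K+2$ distinct values.*

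**Proof.** Empirical measures approximate $\check\rho$, so continuity of $F_\tau$ and uniqueness of its minimizer give $\rho_J\to\check\rho$. This implies the lower bound $K$.

Apply (3.4) to the move of a single particle. It gives $U_{\rho_J}(X_i)\le\min_{[-A,A]}U_{\rho_J}+O(1/J)$. Hence the particles approach the zeros of $U_\mu$ in $[-A,A]$, uniformly in $i$.

An interior particle satisfies $U_{\rho_J}'(X_i)=J\,\partial F_\tau/\partial X_i=0$. By Hurwitz's theorem, there are eventually at most $m-1$ such positions near a zero of $U_\mu$ of multiplicity $m$. There are at least $K$ distinct zeros, with total multiplicity at most $2K$. This leaves at most $K$ interior positions, together with the two endpoints. ∎

For $\tau=1$, the ground states of (1.1) thus fail to be pairwise distinct when $J$ is large. For $\tau=2$, the optimal variational mixture has a number of distinct components that is bounded independently of $J$. In both cases the particles collapse onto $(c_\tau+o(1))h^{-4/3}$ sites.

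### 7.2 Higher dimensions

**Corollary 7.2.** *For the standard Gaussian kernel on $\mathbb R^d$, the minimizer of $F_\tau$ over probability measures on $[-A,A]^d$ is $\check\rho^{\otimes d}$. It has $(c_\tau^d+o(1))A^{4d/3}$ atoms.*

**Proof.** Up to an additive constant, the first variation at $\check\rho^{\otimes d}$ is $\prod_i(\kappa*\check\rho)(\xi_i)$ for $\tau=1$ and $\sum_iU_{\check\rho}(\xi_i)$ for $\tau=2$. Both attain their minimum over the cube at every atom of $\check\rho^{\otimes d}$. Strict convexity identifies this measure as the unique minimizer. ∎

### 7.3 The amplitude-constrained Gaussian channel

**Corollary 7.3.** *Let $N$ be standard Gaussian and independent of $X$. The law that maximizes the mutual information $I(X;X+N)$ subject to $|X|\le A$ has*
$$\Big(\frac{3}{4\pi}\Big(\frac{3\pi}{2}\Big)^{1/3}+o(1)\Big)A^{4/3}$$
*mass points as $A\to\infty$. Their positions satisfy (4.2).*

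**Proof.** If $X$ has law $\rho$, then $I(X;X+N)=-F_2(\rho)-\frac12\log(2\pi e)$. Apply Theorem 4.1 with $\tau=2$. ∎

## 8 Conclusion and Outlook

For a uniform target, we have determined to leading order the number and positions of the sites occupied by ground-state KDE points. The same argument applies to the variational objective and so proves the four-thirds law for the Gaussian channel.

Our results concern global minimizers. We do not claim that (1.1) reaches one from every initial condition, and we do not quantify how large $J$ must be in Proposition 7.1. The proof uses both the translation invariance and the symmetry of the constant target. It remains open whether the same law holds for every positive analytic target on an interval.

## A Proofs

**Proof of Proposition 6.1.** Put $a=6\alpha/\tau^2$, and fix $\gamma\in(0,2)$ with $\gamma+2\cos\alpha>0$. The positive constants $c,C$ and those in $O(\cdot)$ depend only on $\alpha$ and $\gamma$.

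**Step 1: A slowly varying comb.** For $B\ge1$, let $L=B^{3/4}$ and $\eta=B^{-1/12}$. Put $T(x)=(B-|x|)_+$ and $\omega(x)=(2L)^{-1}\cosh^{-2}(x/L)$, and define
$$P=a\,T*\omega,\qquad Y=(1+P)^{1/3},\qquad\theta(x)=\int_0^xY,\qquad W=1+(\gamma+\tau-1)e^{-\tau Y^2/2}.$$

On $\mathbb R$ we have
$$0<P\le aB,\qquad|P-aT|\le CL,\qquad|P'|\le a,\qquad|P''|\le C/L.$$
As $B\to\infty$, $P'\to-a$ uniformly on $[\varepsilon B,(1-\varepsilon)B]$ for each fixed $\varepsilon>0$. Also $P\to0$ uniformly outside the interval
$$I=\{x:|x|\le B+\tfrac12B^{7/8}\}.$$

For real $x$, $\cosh(x+\zeta)/\cosh x=\cosh\zeta+\tanh x\sinh\zeta$. It follows that $\omega$, $P$ and $Y$ extend holomorphically to a strip of width $cL$, with
$$Y(x+\zeta)=Y(x)\big(1+O(|\zeta|/L)\big)\qquad(x\in\mathbb R,\ \zeta\in\mathbb C,\ |\zeta|\le cL).\tag{A.1}$$
After reducing $c$, Cauchy's estimates give $|Y'(x)|\le CY(x)/L$ and $|Y''(x+\zeta)|\le CY(x)/L^2$ in the same range. Since $1\le Y\le CB^{1/3}$, on $\mathbb R$ we obtain
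$$Y^2/L+|Y'|+|(Y^2)'|\le C\eta .\tag{A.2}$$
The bound $|Y-(aT)^{1/3}|\le CB^{1/4}$ gives
$$\theta(x)=\tfrac34a^{1/3}\big(B^{4/3}-(B-x)_+^{4/3}\big)+O(B^{5/4})\qquad(0\le x\le2B).\tag{A.3}$$

Given a large $n$, use the intermediate value theorem to choose $B$ with $\theta(B+B^{7/8})=\pi(n-1)$. By (A.3), $B=(\beta(\alpha)+o(1))n^{3/4}$. For $j\in\mathbb Z$, define $y_j$ by $\theta(y_j)=\pi(n+1-2j)$, and set
$$\nu_\infty=\sum_{j\in\mathbb Z}\frac{2\pi W(y_j)}{Y(y_j)}\,\delta_{y_j},\qquad\nu=\sum_{j=1}^n\frac{2\pi W(y_j)}{Y(y_j)}\,\delta_{y_j}.$$
Both measures are symmetric, and $y_1=B+B^{7/8}$. The gaps are at most $2\pi$, and each weight is comparable to the adjacent gaps. Hence $c\le\kappa*\nu_\infty\le C$, and (3.1) also defines $U_{\nu_\infty}$.

**Step 2: Expansion of the potential.** Put
$$s=(-1)^{n+1},\qquad\psi_t=\theta-\tfrac16t^2P',\qquad r=\eta+e^{-Y^2/4}.$$
We claim that, for $t\in\{1,\tau\}$ and uniformly on $\mathbb R$,
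$$\kappa_t*\nu_\infty=W+e^{-tY^2/2}\big(2s\cos\psi_t+O(r)\big).\tag{A.4}$$

Fix $x$. Functions written without an argument are evaluated at $x$. Let $f(y)=\kappa_t(y-x)W(y)$ and $E(y)=se^{i\theta(y)}$.

Since $tY=o(L)$, (A.1) applies throughout the strip $|\operatorname{Im}y|\le tY$. There $|W(y)|\le4$ and $\operatorname{Re}Y(y)\ge\frac9{10}Y(\operatorname{Re}y)$. So the only zeros of $1-E$ in the strip are the $y_j$, and $|E|\le e^{-9/10}$ on its upper edge. The residue theorem for $f/(1-E)$ yields
$$(\kappa_t*\nu_\infty)(x)=\int_{\mathbb R}f(y)\,\mathrm dy+2\operatorname{Re}\int_{\mathbb R+itY}\frac{f(y)E(y)}{1-E(y)}\,\mathrm dy .$$
By (A.2), the first integral is $W+O(\eta e^{-\tau Y^2/2})$.

In the second integral, write $y=x+\zeta$ with $\zeta=u+itY$. Then
$$\kappa_t(\zeta)=\kappa_t(u)\,e^{-iYu+tY^2/2}.$$
The range $|u|>4Y$ contributes $O(e^{tY^2/2-8Y^2/t})=O(e^{-3Y^2})$. For $|u|\le4Y$, Taylor's formula, (A.2) and the identity $Y^2Y'=P'/3$ give
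$$\begin{aligned}\theta(x+\zeta)&=\theta+Y\zeta+\tfrac12Y'\zeta^2+O(Y^4/L^2)\\&=\psi_t+Y\zeta+O\big(\eta(1+|u|)\big).\end{aligned}$$
Therefore
$$\kappa_t(\zeta)E(y)=s\,\kappa_t(u)\,e^{-tY^2/2}\,e^{i\psi_t}\,e^{O(\eta(1+|u|))}.$$
In the same range, (A.1) gives $W(y)/(1-E(y))=1+O(e^{-Y^2/4})$. Integrating in $u$ proves (A.4).

With $\psi=\psi_\tau$, we now show that
$$U_{\nu_\infty}=e^{-\tau Y^2/2}\big(\gamma+2s\cos\psi+O(r)\big).\tag{A.5}$$
For $\tau=1$ this is (A.4). For $\tau=2$, let $q=\kappa*\nu_\infty$. Since $c\le q\le C$, formula (A.4) with $t=1$ gives
$$\begin{aligned}\log q&=(q-1)-\tfrac12(q-1)^2+O(|q-1|^3)\\&=(q-1)-e^{-Y^2}\big(1+\cos2\psi_1+O(r)\big).\end{aligned}$$
Convolve with $\kappa$. By (A.4) with $t=2$, the term $q-1$ becomes $e^{-Y^2}(\gamma+1+2s\cos\psi+O(r))$. For the other term, (A.2) and $|P''|\le C/L$ imply
$$Y(x+u)^2=Y^2+O(\eta|u|),\qquad\psi_1(x+u)=\psi_1+Yu+O\big(\eta(|u|+u^2)\big).$$
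It therefore becomes $-e^{-Y^2}(1+e^{-2Y^2}\cos2\psi_1+O(r))$, which equals $-e^{-Y^2}(1+O(r))$. This proves (A.5).

The truncation is negligible on $I$. Indeed, $|\kappa*(\nu_\infty-\nu)|\le Ce^{-cB^{7/4}}$ for $|x|\le B+\frac34B^{7/8}$, and $|\log(\kappa*\nu)(x)|\le C(1+x^2)$ everywhere. So $|U_\nu-U_{\nu_\infty}|\le Ce^{-cB^{7/4}}$ on $I$. Since $Y^2\le CB^{2/3}$, (A.5) also holds for $U_\nu$ on $I$. For large $n$, this includes every point with $Y\ge2$.

**Step 3: Signs of the potential.** For large $n$ we have $\psi'\ge1/2$. For real $v$, define $p_v$ by $\psi(p_v)=\pi(n+1-2v)$. We claim that, for large $n$,
$$U_\nu(p_j)>0\quad(1\le j\le n),\qquad U_\nu(p_{j-1/2})<0\quad(1\le j\le n+1).\tag{A.6}$$
We also claim that
$$U_\nu(y_j)>0\quad\begin{cases}\text{for }1\le j\le n,&\text{if }\alpha<\pi,\\ \text{for }\varepsilon B\le y_j\le(1-\varepsilon)B,&\text{if }\alpha>\pi\text{ and }\varepsilon>0\text{ is fixed.}\end{cases}\tag{A.7}$$

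The main term $\gamma+2s\cos\psi$ in (A.5) equals $\gamma+2$ at $p_j$ and $\gamma-2$ at $p_{j-1/2}$. At the points in (A.7) it equals $\gamma+2\cos(\tau^2P'/6)$, which is at least $\gamma+2\cos\alpha-o(1)$. So there is a constant $Y_1\ge2$ such that, for large $n$, the claims hold at all points with $Y\ge Y_1$.

Suppose that a claim fails along a sequence $n\to\infty$, at points $\xi_n$ with $Y(\xi_n)<Y_1$. Pass to a subsequence on which the points are of one type and $Y(\xi_n)\to Y_*$. Since $|P'|\le CY^3/L$, we have $P'(\xi_n)\to0$.

The translates of $\nu_\infty$ by $-\xi_n$ then converge vaguely to a periodic comb. Its spacing is $2\pi/Y_*$ and its weights are $2\pi W_*/Y_*$, where
$$\lambda=e^{-Y_*^2/2},\qquad W_*=1+(\gamma+\tau-1)\lambda^\tau .$$
The origin is an atom if $\xi_n$ is of the form $p_j$ or $y_j$, and it is a midpoint otherwise. By dominated convergence, $U_{\nu_\infty}(\xi_n)$ tends to the potential of this comb at the origin.

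In coordinates centered at an atom, the convolution of the comb with $\kappa$ is $W_*\vartheta(Y_*x)$, where $\vartheta(\phi)=\sum_{m\in\mathbb Z}\lambda^{m^2}e^{im\phi}$. The potential is positive at the atoms. For $\tau=1$ this follows from $W_*\vartheta(0)>1$. For $\tau=2$, periodization shows that its value is
$$\log W_*+\frac1{2\pi}\int_0^{2\pi}\vartheta\log\vartheta,$$
which is positive by Jensen's inequality, since $\vartheta$ has mean $1$.

At the midpoints we use Jacobi's triple product,
$$\vartheta(\phi)=\prod_{m\ge1}(1-\lambda^{2m})\,|1+\lambda^{2m-1}e^{i\phi}|^2 .$$
It gives
$$\log\vartheta(\pi+\phi)=\sum_{m\ge1}\log(1-\lambda^{2m})-\sum_{m\ge1}\frac{2\lambda^m\cos m\phi}{m(1-\lambda^{2m})}.$$
Convolution with $\kappa$ multiplies the $m$-th harmonic by $\lambda^{m^2}$. At a midpoint, $\log\vartheta$ is therefore less than $-2\lambda$, and its convolution with $\kappa$ is less than $-3\lambda^2$. Since $\log W_*<(\tau+1)\lambda^\tau$, the potential is negative there for both values of $\tau$.

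As $U_\nu\le U_{\nu_\infty}$, the negativity claim cannot fail. By Step 2, the positivity claims cannot fail with $\xi_n\in I$. If $\xi_n\notin I$, then $Y(\xi_n)\to1$, so $\nu$ has an atom of weight at least $2\pi-o(1)>5$ within $o(1)$ of $\xi_n$. Then (3.2) gives $U_\nu(\xi_n)>0$ for large $n$. This proves (A.6) and (A.7).

**Step 4: Position of the atoms relative to the zeros.** By (A.6) and Lemma 3.1(a), $U_\nu$ has exactly $2n$ zeros. They form a symmetric $Z\in\mathcal Z_n$ with
$$p_{j+1/2}<z_{2j}<p_j<z_{2j-1}<p_{j-1/2}.$$
Thus $\nu=\nu_Z$ and $y_j=y_j(Z)$, and $U_\nu$ is positive exactly on the intervals $(z_{2j},z_{2j-1})$.

Since $|\psi-\theta|\le\alpha$, we have $\theta(z_k)=\pi(n-k)+O(1)$ and $z_k=y_{j(k)}+O(1)$. In particular, $z_1=B+o(B)$. By (A.3), uniformly in $k\le n$,
$$\tfrac34a^{1/3}(B-z_k)_+^{4/3}=\pi k+o(n).$$
This proves (6.1).

Let $\alpha<\pi$. Then $|\psi(y_j)-\psi(p_j)|\le\alpha<\pi$, so $p_{j+1/2}<y_j<p_{j-1/2}$. By (A.7), $y_j<z_{2j-1}$. The indices $k$ with $j(k)=j$ are among $2j-2$ and $2j-1$, so (i) follows.

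Let $\alpha>\pi$ and $\varepsilon n\le k\le(1-\varepsilon)n$, and put $j=j(k)$. By (6.1), $y_j/B$ stays in a compact subset of $(0,1)$. Hence $\psi(y_j)-\psi(p_j)=\alpha+o(1)>\pi$, which means that $y_j>p_{j-1/2}$. The point $p_{j-1/2}$ lies in $[z_{2j-1},z_{2j-2}]$, where $U_\nu\le0$. Since $U_\nu(y_j)>0$ by (A.7), we obtain $y_j>z_{2j-2}\ge z_k$. This proves (ii). ∎
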